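# The Algebraic Degree of Constrained Best Interpolation

Claude

*Autonomous unpublished manuscript*

The nonnegative function of least $L_2$ norm with $n$ prescribed B-spline moments is determined by $n$ multipliers. We ask how hard it is to find them exactly when the knots and data are rational. For B-splines of order two, the case of best convex interpolation, their largest possible algebraic degree is shown to be $D_n=1,2,8,14,62,104,\dots$, which grows like $(5+\sqrt7)^{n/2}$. The Galois group can be the symmetric group on $D_n$ letters. Exponential lower bounds are also obtained for order two on every rational knot sequence, and for each higher order on suitable knots.

## 1. Introduction

Let $M_1,\dots,M_n$ be consecutive B-splines of order $k$ with simple knots. A basic problem of shape-preserving interpolation is

$$\min\{\|x\| \mid x\in L_2,\ x\ge0,\ \langle x,M_i\rangle=d_i\ (i=1,\dots,n)\}.\tag{1.1}$$

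For $k=2$, its solution is the second derivative of the convex function $g$ that passes through $n+2$ given points with $\|g''\|$ as small as possible [12, 15].

Chui, Deutsch, and Ward [5] showed that best approximation from a closed convex cone under $n$ interpolation conditions reduces to finding $n$ parameters, even for boundary data. Problem (1.1) is their first application. For feasible positive data its solution is $(\sum\alpha_jM_j)_+$, where

$$\Big\langle\Big(\sum_1^n\alpha_jM_j\Big)_+,M_i\Big\rangle=d_i\qquad(i=1,\dots,n).\tag{1.2}$$

Here the projection onto the cone is explicit and the system is banded. One might therefore hope to carry the reduction further, to a closed formula or to a succession of small algebraic problems. For $k=1$ this is trivial.

The purpose of this paper is to determine how far such a reduction can go. Define

$$D_1=1,\quad D_2=2,\quad D_3=8,\quad D_4=14,\qquad D_{n+4}=10D_{n+2}-18D_n.\tag{1.3}$$

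For $k=2$ and rational knots and data, we prove that the multipliers generate a field of degree at most $D_n$. For suitable knots and data, the degree is $D_n$ and the Galois group is the full symmetric group. Thus one polynomial equation of degree at most $D_n$ always suffices. When $n\ge3$, it cannot in general be replaced by any number of radicals and equations of lower degree. For instance, the best convex interpolant of the values $0,0,1,3,19$ at the points $0,1,2,3,4$ cannot be expressed by radicals.

The characterization in [5] was later extended in [7], but the general methods for solving (1.2) are iterative [1, 13]. For $k=2$, Newton's method converges quadratically [8]. If the interpolant is required to be a cubic spline with knots only at the data sites, the problem becomes a quadratic program [4], whose solution is rational. We know of no earlier result on the degree or the Galois group of (1.2).

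The nearest negative results for shape constraints are the doubly exponential sensitivity of 3-monotone interpolability [6] and the transcendence of log-concave likelihood estimates [9]. Our use of Galois theory to exclude exact algorithms follows Bajaj [2], and the model of computation is that of [3]. Degree formulas such as those of [16] assume generic coefficients and do not apply to (1.2). Two further ideas are borrowed: counting poles to follow the growth of degrees in a recurrence (cf. [10]), and obtaining symmetric groups from line sections of a plane curve [11, 17].

In Section 2, the system (1.2) with $k=2$ is written as a rational system for each sign pattern of the multipliers. The degrees of these systems are found in Section 3, under an explicit condition that holds for a dense set of knot sequences. The main results are in Section 4. They are the sharp bound just described (Theorem 4.4) and a lower bound $2\cdot5^{\lfloor n/2\rfloor-1}$ for arbitrary rational knots (Theorem 4.5). Section 5 gives an exponential lower bound, on suitable knots, for every order $k\ge2$.

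## 2. The Equations for the Multipliers

Let $C$ be the cone of nonnegative functions in $L_2$, let $Ax=(\langle x,M_i\rangle)_1^n$, and let $K=C\cap A^{-1}(d)$. The solution of (1.1) is the best approximation $P_K(0)$. Let $\Omega$ be the complement of the union of the supports of those $M_i$ for which $d_i=0$. We start from the following result ([15, Theorem 2.1]; see [5, Sections 2 and 3]).

**Theorem 2.1.** *If $d\in AC$, there is a spline $s=\sum\alpha_iM_i$ with $A(s_+\chi_\Omega)=d$. For any such spline, $P_K(0)=s_+\chi_\Omega$.*

The $\alpha_i$ with $d_i>0$ will be called the *multipliers*. They are unique, by the local linear independence of B-splines. By the *Galois group* of a finite field extension we mean the group of its normal closure, acting on the embeddings of the extension.

Until Section 5 we take $k=2$. The knots are $t_0<\dots<t_{n+1}$, the B-splines satisfy $M_i(t_j)=\delta_{ij}$, and

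$$h_j:=(t_{j+1}-t_j)/6.$$

Suppose that all $d_j>0$. The $j$th equation of (1.2) reads $p_j+r_j=d_j$, where $p_j$ and $r_j$ are the integrals of $s_+M_j$ over the cells to the left and right of $t_j$. Give node $j$ the sign $\sigma_j=+$ if $\alpha_j>0$, and $\sigma_j=-$ otherwise. With $h=h_j$, an inner cell $[t_j,t_{j+1}]$ contributes as follows.

(i) If both signs are $+$, then $r_j=h(2\alpha_j+\alpha_{j+1})$ and $p_{j+1}=h(\alpha_j+2\alpha_{j+1})$.

(ii) If both signs are $-$, then $r_j=p_{j+1}=0$.

(iii) If the signs differ, let $a$ and $b$ be the multipliers at the $+$ end and the $-$ end. Put $\theta=a/(a-b)$, so that $b=a(\theta-1)/\theta$. The cell contributes $haU(\theta)$ at the $+$ end and $ha\theta^2=hbV(\theta)$ at the $-$ end, where

$$U(\theta)=\theta(3-\theta),\qquad V(\theta)=\theta^3/(\theta-1).$$

The outer cells give $p_1=2h_0\alpha_1$ and $r_n=2h_n\alpha_n$ when the corresponding sign is $+$, and zero otherwise. In every case the contributions are the partial derivatives of the integral of $\frac12s_+^2$ over the cell. In case (iii) this integral is $ha^3/(a-b)$.

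Since all $d_j>0$, every $-$ has a $+$ next to it. Call such a pattern $\sigma$ *admissible*. For each admissible $\sigma$, the formulas above define a rational map $F_\sigma:\alpha\mapsto d$ of $\mathbb C^n$. At a real point with pattern $\sigma$, its Jacobian is the Gram matrix of the $M_i$ over $\{s>0\}$. This matrix is positive definite, because each node belongs to a cell on part of which $s>0$.

Regarding the $\alpha_j$ as indeterminates and the $d_j$ as rational functions of them, we may therefore define

$$N(\sigma):=[\mathbb C(\alpha):\mathbb C(d)]<\infty.$$

This is the number of complex solutions of $F_\sigma(\alpha)=d$ for generic $d$. Let $\mathcal G(\sigma)$ be the Galois group of the extension. Both may depend on the knots.

Cutting the pattern between adjacent minus signs divides it into *blocks*. By (ii), different blocks involve disjoint sets of variables. Hence $N(\sigma)$ is the product of the degrees of the blocks, and $\mathcal G(\sigma)$ is the product of their groups.

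**Lemma 2.2.** *Let the knots be rational and $\sigma$ admissible. There are positive rational data for which the multipliers have pattern $\sigma$ and generate a field of degree $N(\sigma)$ over $\mathbb Q$ whose Galois group contains $\mathcal G(\sigma)$. The data can be chosen so that $\|P_K(0)\|^2$ generates the same field.*

*Proof.* With $\alpha$ indeterminate, $\mathbb Q(\alpha)/\mathbb Q(d)$ has degree $N(\sigma)$, and its group contains $\mathcal G(\sigma)$. The squared norm is $v=\sum\alpha_id_i$, and $\partial v/\partial\alpha_i=2d_i$. These two relations give $\partial v/\partial d_i=2\alpha_i$. The derivations $\partial/\partial d_i$ preserve every intermediate field, so $v$ generates the extension.

By Hilbert's irreducibility theorem, the rational $d$ at which the minimal polynomial of $v$ keeps its degree and Galois group are dense in $\mathbb R^n$ [14, Chap. 9; 18, Chap. 3]. We may also avoid the poles of the coefficients that express the $\alpha_i$ as polynomials in $v$. Choose such a $d$ in the image under $F_\sigma$ of the open orthant with signs $\sigma$. This image is open and consists of positive vectors. Now apply Theorem 2.1. ∎

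**Definition 2.3.** A finite set of numbers is *$q$-solvable* if it lies in a field obtained from $\mathbb Q$ by successively adjoining radicals, of any order, and roots of polynomials of degree at most $q$.

Any exact algorithm that starts from rational numbers and uses arithmetic, comparisons, and these two kinds of root extraction has $q$-solvable output. A *section* of a group is a quotient of a subgroup. The next lemma is standard (cf. [3]).

**Lemma 2.4.** *If the Galois group of a number field has $S_N$ as a section, with $N\ge5$, then no set of generators of the field is $(N-1)$-solvable.*

*Proof.* The normal closure of a tower as in Definition 2.3, with $q=N-1$, is reached by Galois steps whose groups are solvable or embed in $S_{N-1}$. Its composition factors are therefore cyclic or of order at most $(N-1)!$. The alternating group $A_N$ is simple, so it would have to be a section of one of them. But it is not cyclic and has order $N!/2$. ∎

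## 3. The Degree of a Sign Pattern

In this section the equations of a block are imposed one at a time. Fix a block and renumber its nodes $1,\dots,m$. With the $\alpha_j$ as indeterminates, put

$$E_j=\mathbb C(d_1,\dots,d_{j-1}),\qquad L_j=\mathbb C(\alpha_1,\dots,\alpha_j).$$

Then $E_j\subset L_j$ and $p_j\in L_j$. For $j<m$, the field $L_{j+1}$ is generated over $L_j$ by $\alpha_{j+1}$, or equally by $\theta$ if the signs differ. Moreover, $d_j-p_j$ equals

$$h(2\alpha_j+\alpha_{j+1}),\qquad h\alpha_jU(\theta),\qquad\text{or}\qquad h\alpha_jV(\theta),$$

according as the signs are $++$, $+-$, or $-+$. Hence $d_j$ is transcendental over $L_j$, and $[L_{j+1}:L_j(d_j)]$ is $1$, $2$, or $3$, respectively. In particular, $L_j$ has transcendence degree one over $E_j$.

**Lemma 3.1.** *There is an $E_j$-embedding of $L_j$ in the Laurent series field $E_j((\varepsilon))$ under which $\alpha_j$ has a pole and $p_j/\alpha_j$ has a real value $\rho_j\ge0$ at $\varepsilon=0$. Here $\rho_j>0$ unless $\sigma_1=-$ and $j\le2$. Consequently $E_j$ is algebraically closed in $L_j$.*

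*Proof.* For $j=1$, take $\alpha_1=1/\varepsilon$. If $\sigma_1=-$, then $L_2=E_2(\theta)$ and $\alpha_2=d_1/(h\theta^2)$, and we take $\theta=\varepsilon$.

In the remaining cases, extend the embedding of $L_j$ to an embedding of $L_j(d_j)$ in $E_{j+1}((\varepsilon))$. Then $r_j/\alpha_j$ has the value $-\rho_j$.

For signs $++$, the ratio $\alpha_{j+1}/\alpha_j$ has the value $-2-\rho_j/h$, and
$$\rho_{j+1}=2h-h^2/(\rho_j+2h)>0.$$

For signs $+-$, the equation $hU(\theta)=-\rho_j$ has a simple root $\theta\ge3$, at which $V>0$. For signs $-+$ we have $\rho_j>0$, and $hV(\theta)=-\rho_j$ has a simple root in $(0,1)$, at which $U>0$. In both cases Hensel's lemma lifts the root to a power series. This extends the embedding to $L_{j+1}$ with the required properties.

The last assertion holds because $E_j$ is algebraically closed in $E_j((\varepsilon))$. ∎

It follows that $L_j/E_j$ defines an irreducible smooth projective curve $\Gamma_j$ over an algebraic closure of $E_m$. The curve $\Gamma_{j+1}$ covers $\Gamma_j$ with degree $1$, $2$, or $3$. We write $\deg f$ for the number of poles of a function $f$, counted with multiplicity. The degree of the block is $\deg d_m$ on $\Gamma_m$.

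For $j<m$, the curve $\Gamma_j$ is defined over $E_j$, while the constant $d_j$ is transcendental over $E_j$. This has the following consequence.

$(*)$ *If $f\in L_j$, then $d_j-f$ has $\deg f$ zeros on $\Gamma_j$. They are simple, and none is a zero or a pole of $\alpha_j$.*

For special knots, some of the poles to be counted may cancel. The next definition, which uses the original numbering of the nodes, excludes this.

**Definition 3.2.** Let $\Lambda_1=\{2h_0\}$. With $h=h_j$, let $\Lambda_{j+1}$ consist of all finite nonzero complex numbers of the forms

$$2h-\frac{h^2}{\rho+2h},\qquad hV(\theta)\ \text{ with }\ hU(\theta)=-\rho,\qquad hU(\theta)\ \text{ with }\ hV(\theta)=-\rho,$$

where $\rho\in\Lambda_j\cup\{0\}$. The knots are *nonresonant* if, for $j=1,\dots,n$, the set $\Lambda_j$ contains none of $-\frac32h_j$, $-2h_j$, $-\frac{27}2h_j$.

*Remarks.* (i) Given $h_0,\dots,h_{j-1}$, only finitely many values of $h_j$ are excluded. Thus rational nonresonant knot sequences are dense.

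(ii) The choice $h_j=(5/4)^j$ is nonresonant. Indeed, for a 5-adic absolute value, $|U(\theta)|>1$ implies $|V(\theta)|>1$, and $|V(\theta)|>1$ implies $|U(\theta)|\ge1$. By induction, $|\rho|\ge|h_{j-1}|>|h_j|$ for all $\rho\in\Lambda_j$.

**Theorem 3.3.** *Let the knots be nonresonant and $\sigma$ admissible. Attach to node $1$ the pair $(1,1)$ if $\sigma_1=+$, and $(1,0)$ otherwise. Pass from the pair $(x,y)$ at one node to the pair at the next by the following rule.*

| signs | $++$ | $+-$ | $-+$ | $--$ |
|---|---|---|---|---|
| new pair | $(x,x)$ | $(3x,2y)$ | $(2x+y,\ x+2y)$ | $(y,0)$ |

*If $(x,y)$ is the pair at node $n$, then $N(\sigma)=x$ when $\sigma_n=+$, and $N(\sigma)=y$ when $\sigma_n=-$.*

*Proof.* The last column expresses the fact that the degrees of the blocks multiply. It therefore suffices to treat one block. We show that its pair at node $j$ is $(\deg\alpha_j,\deg p_j)$.

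We prove at the same time that every point of $\Gamma_j$ at which $\alpha_j$ or $p_j$ has a pole is of one of two kinds.

- At an *ordinary* pole, $p_j/\alpha_j$ has a value $\rho\in\Lambda_j$. Its weight is the common order of the two poles.
- At a *special* pole of weight $e\ge1$, if $\sigma_j=+$, then $\alpha_j$ and $p_j$ have poles of orders $2e$ and $e$. If $\sigma_j=-$, then $\alpha_j$ has a pole of order $e$ and $p_j$ is finite. In either case $p_j/\alpha_j$ has the value $\rho=0$.

Let $G$ and $H$ be the total weights of the ordinary and special poles. Then

$$(\deg\alpha_j,\deg p_j)=\begin{cases}(G+2H,\ G+H),&\sigma_j=+,\\ (G+H,\ G),&\sigma_j=-.\end{cases}\tag{3.3.1}$$

The assertions are clear for $j=1$. There are three cases in the inductive step.

*Signs $++$.* The curve is unchanged, and

$$\alpha_{j+1}=(d_j-p_j)/h-2\alpha_j,\qquad p_{j+1}=2(d_j-p_j)-3h\alpha_j.$$

Since $\rho\ne-2h,-\frac32h$, both functions have the same poles as $\alpha_j$, with the same orders. All these poles are ordinary. The new pair is $(x,x)$.

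*Signs $+-$.* Write $a=\alpha_j$, $r=r_j$, $b=\alpha_{j+1}$, and $w=p_{j+1}=ha\theta^2$. Then $r+w=3ha\theta$, whence

$$w^2+(2r-9ha)w+r^2=0,\qquad \frac1\theta=\frac{r+w}{3w}.\tag{3.3.2}$$

Over a point where $a$ and $r$ are finite and $r\ne0$, the function $w$ is finite and nonzero. Hence $b=a(1-1/\theta)$ is finite.

By $(*)$, $r$ has $y$ simple zeros, at which $a$ is finite and nonzero. Two points lie over each of them. At one, $\theta=3$ and there is no pole. At the other, $\theta$ has a simple zero, $w=0$, and $b$ has a simple pole. This gives $y$ special poles of weight one.

Over an ordinary pole, $hU(\theta)=-\rho$, so $\theta\ne0,1,\infty$. Thus $b/a$ and $w/b$ are finite and nonzero. We obtain ordinary poles of total weight $2G$.

Two points lie over a special pole of weight $e$. At one, $\theta=3$, and it is an ordinary pole of weight $2e$. At the other, $\theta$ vanishes to order $e$, so $w$ is finite and $b$ has a pole of order $3e$.

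The new weights are therefore $2G+2H$ and $y+3H=G+4H$. By (3.3.1), the new pair is $(3x,2y)$.

*Signs $-+$.* Write $b=\alpha_j$, $r=r_j$, $a=\alpha_{j+1}$, and $p=p_{j+1}$. Then

$$hV(\theta)=\frac rb,\qquad a=\frac{b\theta}{\theta-1}=\frac r{h\theta^2},\qquad p=haU(\theta)=r\Big(\frac3\theta-1\Big).\tag{3.3.3}$$

Over a point where $b$ and $r$ are finite, so are $a$ and $p$. To see this, use the first expression for each if $\theta=0$, and the second otherwise.

Over an ordinary pole we have $\theta\ne0,1,3,\infty$, since $\rho\ne0,-\frac{27}2h$. We obtain ordinary poles of total weight $3G$.

Over a special pole, $r$ is finite and nonzero by $(*)$. Hence $\theta$ vanishes, say to order $e$, and on $\Gamma_{j+1}$ the functions $b$, $a$, and $p$ have poles of orders $3e$, $2e$, and $e$. The covering has degree three, so the numbers $3e$ add up to $3H$.

The new weights are $3G$ and $H$, and the new pair is $(2x+y,x+2y)$.

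Finally, if $\sigma_m=-$, then $d_m=p_m$ has degree $y$. If $\sigma_m=+$, then $d_m=p_m+2h_m\alpha_m$ has degree $x$, since $\rho\ne-2h_m$. ∎

**Lemma 3.4.** *For nonresonant knots, the maximum of $N(\sigma)$ over admissible patterns of length $n$ is $D_n$. It is attained by the alternating pattern that ends in $+$. The sequence $D_n$ is increasing.*

*Proof.* Let $(x_j,y_j)$ be the last pair of the alternating pattern of length $j$ that ends in $+$. The first two such pairs are $(1,1)$ and $(2,1)$, and

$$(x_{j+2},y_{j+2})=(6x_j+2y_j,\ 3x_j+4y_j).$$

Thus $y_j\le x_j$, both sequences satisfy the recurrence in (1.3), and $x_j=D_j$.

A solution $u_j$ of that recurrence with $u_3\ge3u_1\ge0$ and $u_4\ge3u_2\ge0$ is nonnegative, since $u_{j+2}\ge3u_j\ge0$ implies $u_{j+4}\ge4u_{j+2}$. The sequence $y_{j+1}-x_j$ begins $0,5,2,38$, and $x_{j+1}-2y_j$ begins $0,6,0,42$. Hence

$$x_j\le y_{j+1}\le x_{j+1},\qquad 2y_j\le x_{j+1}.\tag{3.4.1}$$

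We claim that the last pair of any pattern is at most, coordinatewise, that of the alternating pattern with the same length and last sign. The four maps in Theorem 3.3 preserve order. By induction, it is therefore enough to check the steps $++$ and $--$. These require $(x_j,x_j)\le(x_{j+1},y_{j+1})$ and $(2y_{j-1},0)\le(3x_j,2y_j)$, where $y_0=0$. Both follow from (3.4.1).

Consequently $N(\sigma)\le\max\{x_n,2y_{n-1}\}=x_n$. ∎

Resonance cannot destroy the exponential growth.

**Proposition 3.5.** *For arbitrary knots and $n\ge2$, the alternating pattern that ends in $-$ has $N(\sigma)\ge2\cdot5^{\lfloor n/2\rfloor-1}$.*

*Proof.* For a function on a covering curve, the total order of its poles over a point is at least the pole order there of each coefficient of its characteristic polynomial.

Let $\sigma_j=+$ and $y=\deg p_j$. The quadratic in (3.3.2) is the characteristic polynomial of $p_{j+1}$, so $\deg p_{j+1}\ge2y$. There are also $y$ points of $\Gamma_{j+1}$ at which $p_{j+1}=0$ and $\alpha_{j+1}$ has a simple pole. Their construction above used only $(*)$.

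Suppose $j+1<n$, and put $b=\alpha_{j+1}$ and $r=r_{j+1}$. By (3.3.3), the characteristic polynomial of $p_{j+2}$ is

$$T^3-3r^2T+r^2(27h_{j+1}b-2r).$$

The coefficient $3r^2$ has at least $4y$ poles. The constant term has a pole at each of the $y$ points just mentioned, where $r$ is finite and nonzero. Hence $\deg p_{j+2}\ge5y$.

At the first $+$ node we have $\deg p_j=1$. There are $\lfloor n/2\rfloor$ such nodes, and $N(\sigma)=\deg p_n$. ∎

## 4. Galois Groups and Best Convex Interpolation

To identify the groups, we interpret the last equations of a block as the intersection of a plane curve with a line.

Pirola and Schlesinger [17] proved that an irreducible complex plane curve, with arbitrary singularities, has only finitely many centers of projection whose monodromy group is not the full symmetric group. Taking the centers on the line at infinity gives the next lemma. The field $\mathbb F$ in it is isomorphic to $\mathbb C$.

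**Lemma 4.1.** *Let $\mathbb F$ be the algebraic closure of a finitely generated extension of $\mathbb C$, and let $\mathbb F(u,p)$ be a field of transcendence degree one over $\mathbb F$. For all but finitely many $c\in\mathbb F$, the Galois group of $\mathbb F(u,p)/\mathbb F(p+cu)$ is the full symmetric group.*

The variational origin of the equations supplies the plane curve.

**Lemma 4.2.** *Let $d_1,\dots,d_{j-1},\alpha_j$ be algebraically independent over $\mathbb C$, and let $E=\mathbb C(d_1,\dots,d_{j-1})$. Let $L$ be a finite extension of $E(\alpha_j)$ in which $E$ is algebraically closed. Suppose that $\Phi,p,\alpha_1,\dots,\alpha_{j-1}\in L$ satisfy*

$$\partial\Phi=\sum_{i<j}d_i\,\partial\alpha_i+p\,\partial\alpha_j\tag{4.2.1}$$

*for every $\mathbb C$-derivation $\partial$ of $L$. Then every $\alpha_i$ lies in $L':=E(\alpha_j,p)$.*

*Proof.* Use $d_1,\dots,d_{j-1},\alpha_j$ as independent variables. The function $\Phi-\sum_{i<j}d_i\alpha_i$ has partial derivatives $-\alpha_i$ and $p$. Equality of mixed derivatives gives

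$$\partial\alpha_i/\partial\alpha_j=-\partial p/\partial d_i\in L'\qquad(i<j).$$

Differentiation commutes with the trace from $L$ to $L'$. Therefore $\alpha_i-[L:L']^{-1}\operatorname{Tr}\alpha_i$ is annihilated by $\partial/\partial\alpha_j$. It is thus algebraic over $E$, and so belongs to $E$. ∎

For a block, (4.2.1) holds with $p=p_j$ when $\Phi$ is the sum of the cell integrals of $\frac12s_+^2$ to the left of node $j$. Lemmas 3.1 and 4.2 therefore give

$$L_j=E_j(\alpha_j,p_j).\tag{4.2.2}$$

**Theorem 4.3.** (1) *For arbitrary knots, the Galois group of a block that begins or ends with $-$ is the full symmetric group.*

(2) *For a block that begins and ends with $+$, and hence is the whole pattern, the same is true for all but finitely many $h_n$, once $h_0,\dots,h_{n-1}$ are fixed.*

*Proof.* Extending the constants can only reduce a Galois group, and it preserves the degree when the curve remains irreducible. In (2), the functions $\alpha_n,p_n$ and the curve $\Gamma_n$ do not depend on $h_n$, and $d_n=p_n+2h_n\alpha_n$. Thus (2) follows from (4.2.2) and Lemma 4.1.

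For (1), we may assume by reflection that $\sigma_m=-$. Put $j=m-1$.

First consider the block $(-,+,-)$, with parameters $\theta$ and $\theta'$ in its two cells. Here

$$(\theta'/\theta)^2=h_1d_3/(h_2d_1),\qquad d_1+d_2+d_3=3d_1/\theta+3d_3/\theta'.$$

The degree is thus at most two, and there is nothing to prove. Exclude this block.

*Claim. $\alpha_j$ is not the square of a function on $\Gamma_j$.*

This is clear if $j=1$. If $\sigma_{j-1}=+$, then $\Gamma_j=\Gamma_{j-1}$ and

$$h_{j-1}\alpha_j=d_{j-1}-(p_{j-1}+2h_{j-1}\alpha_{j-1}).$$

The function in parentheses is nonconstant by Lemma 3.1, so $\alpha_j$ has a simple zero by $(*)$.

If $\sigma_{j-1}=-$, then $j\ge3$, and $p_{j-1}$ is nonconstant by Lemma 3.1. Thus $r_{j-1}$ has a simple zero and is not a square on $\Gamma_{j-1}$. It cannot become a square in an extension of degree three. Since $r_{j-1}=h_{j-1}\alpha_j\theta^2$, the claim follows.

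Now let $\theta$ be the parameter of the last cell, and let $h=h_j$. The last two equations give

$$d_m=h\alpha_j\theta^2,\qquad d_j+d_m=p_j+3h\alpha_j\theta.$$

Adjoin $c=3\sqrt{hd_m}$ and put $u=3h\alpha_j\theta/c$. Then

$$u^2=\alpha_j,\qquad d_j+d_m=p_j+cu.\tag{4.3.1}$$

The indeterminate $\alpha_j$ is not a square in $L_m$, so $c\notin L_m$. Hence adjoining $c$ does not change the degree of $L_m$ over $\mathbb C(d_1,\dots,d_m)$. By (4.2.2) and (4.3.1), the resulting extension is

$$E_j(c)(u,p_j)\ \big/\ E_j(c)(p_j+cu),$$

and $c$ is transcendental over $E_j(u,p_j)$.

By the claim, the plane curve with coordinates $(u,p_j)$ is irreducible over the algebraic closure $\mathbb F$ of $E_j(c)$. The finite exceptional set of Lemma 4.1 is invariant under the automorphisms of $\mathbb F$ over $E_j$. Its elements are therefore algebraic over $E_j$, and $c$ is not among them. ∎

We can now prove the two main results. In both, $k=2$ and $\mathbb Q(\alpha)$ is the field generated by the multipliers.

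**Theorem 4.4.** *Let the knots be rational.*

(1) *For every rational $d\in AC$, including boundary data, $[\mathbb Q(\alpha):\mathbb Q]\le D_n$.*

(2) *If the knots are nonresonant, there is a positive rational $d$ for which both $\mathbb Q(\alpha)$ and $\|P_K(0)\|^2$ have degree $D_n$.*

(3) *In (2), the Galois group can be taken to be $S_{D_n}$ if $n$ is even. This also holds for odd $n$ if $h_n$ avoids a finite set depending on $h_0,\dots,h_{n-1}$.*

*Consequently, for $n\ge3$, the least $q$ such that the multipliers are $q$-solvable for all rational knots and feasible rational data is $D_n$. For $n\le2$, one square root suffices.*

*Proof.* Suppose first that $d$ is positive, and let $\sigma$ be the pattern of its multipliers. Then $\alpha$ is a solution of $F_\sigma(\alpha)=d$ with nonsingular Jacobian.

By the implicit function theorem, any finite set of such complex solutions persists under small changes of $h$ and $d$. We can move to nonresonant knots and generic $d$. By Lemma 3.4, there are therefore at most $D_n$ nonsingular solutions. Every automorphism of $\mathbb C$ permutes them, so $\alpha$ is algebraic and $[\mathbb Q(\alpha):\mathbb Q]\le D_n$.

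If some $d_i$ vanish, delete those nodes. By Theorem 2.1, the remaining $n'<n$ multipliers satisfy a system of the same form, with $h_j=0$ wherever nodes were deleted. Its pattern is admissible, and its Jacobian is the positive definite Gram matrix over $\Omega\cap\{s>0\}$. The system is linear in $h$, so the same perturbation argument gives the bound $D_{n'}\le D_n$. (The case $n'=0$ is trivial.) This proves (1).

For (2) and (3), apply Lemma 2.2 to the alternating pattern that ends in $+$, and use Lemma 3.4 and Theorem 4.3. For even $n$, this pattern begins with $-$. The final assertions follow from (1), (3), and Lemma 2.4. ∎

**Theorem 4.5.** *For arbitrary rational knots and $n\ge4$, there is a positive rational $d$ for which $\mathbb Q(\alpha)$ has degree*

$$N\ge2\cdot5^{\lfloor n/2\rfloor-1}$$

*and Galois group $S_N$, and for which neither the multipliers nor $\|P_K(0)\|$ is $(N-1)$-solvable.*

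*Proof.* Combine Proposition 3.5, Theorem 4.3(1), and Lemmas 2.2 and 2.4. ∎

*Remark.* Theorem 4.5 applies to equally spaced knots. We do not know whether they attain the degree $D_n$ for every $n$.

### An Example of Theorem 4.4

Consider the convex interpolant of the values $0,0,1,3,19$ at $0,1,2,3,4$. Here $n=3$ and $d=(1,1,14)$. Try the pattern $(+,-,+)$, and let $z$ and $\zeta$ be the values of $1/\theta$ in the two inner cells. With $q(z)=2z^2+3z-1$, the equations become

$$\frac1{q(z)}+\frac{14}{q(\zeta)}=1,\qquad \frac{z^2(z-1)}{q(z)}=\frac{14\,\zeta^2(\zeta-1)}{q(\zeta)}.$$

As $z$ runs through $(1,\infty)$, the first equation defines $\zeta\in(2,3)$ continuously, while the left side of the second runs from $0$ to $\infty$. So there is a solution with $z,\zeta>1$. By Theorem 2.1 it gives the best convex interpolant, which has an additional knot at $1+1/z$.

The quantities $S=q(\zeta)+1$ and $Y=\zeta^2(\zeta-1)$ satisfy identically

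$$8Y^2+26YS+45Y+5S^2-S^3=0.$$

Substituting $S=(15q(z)-1)/(q(z)-1)$ and $Y=z^2(z-1)/(q(z)-1)$, we find that $z$ is a root of

$$16z^8+1732z^7-14568z^6-85001z^5-102207z^4+18190z^3+43458z^2-16320z+1536.$$

This polynomial is irreducible modulo $5$: in the quotient ring, $z^{5^8}=z$ and $z^{5^4}\ne z$. Its Galois group therefore contains an 8-cycle.

Modulo $3$ it equals $z^3(z^5+z^4+z^2+1)$, and the quintic is irreducible. By Hensel's lemma there is an irreducible quintic factor over $\mathbb Q_3$, so the group contains a 5-cycle. It is thus primitive, and it contains $A_8$ by Jordan's theorem. Since an 8-cycle is odd, the group is $S_8$.

## 5. B-Splines of Higher Order

Throughout this section, $k\ge2$, $m\ge1$, and $n=2(k-1)m+1$.

**Theorem 5.1.** *There are simple rational knots and positive rational data for which the multipliers of problem (1.1), with $n$ B-splines of order $k$, are not $q$-solvable for any $q<(2k^2-k)^m$.*

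We first study a limiting system with multiple knots. Take rational points $\xi_0<\dots<\xi_{2m+2}$, and now let $h_j=\xi_{j+1}-\xi_j$. Give the two endpoints multiplicity one and the other points multiplicity $k-1$.

The $n$ resulting B-splines are continuous. For $j=1,\dots,2m+1$, one of them equals $1$ at $\xi_j$ and vanishes at the other breakpoints. Call its datum $d_j$. The remaining B-splines are each supported in a single inner cell, where they span the polynomials of degree less than $k$ that vanish at both ends. In the limiting system their data are set equal to zero, and complex solutions are allowed.

Give $\xi_1,\dots,\xi_{2m+1}$ the signs $+,-,\dots,+$. On an inner cell of length $h$, use the coordinate $t$ that is $0$ at the $+$ end and $1$ at the $-$ end. Let the polynomial piece $s$ vanish at $t=1/z$. The zero data mean that, for some $r$ and $w$,

$$h\int_0^{1/z}sg\,dt=r\,g(0)+w\,g(1)\qquad(\deg g<k).\tag{5.1.1}$$

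The numbers $r$ and $w$ are the contributions of the cell at its $+$ and $-$ ends.

Let $\kappa$ be the reproducing kernel of the polynomials of degree less than $k$ in $L_2(0,1)$. It has rational coefficients, $\kappa(0,0)=k^2$, and $\kappa(1,0)=(-1)^{k-1}k$. Condition (5.1.1) is equivalent to

$$hs(t)=z\,[r\kappa(zt,0)+w\kappa(zt,z)].$$

Using $s(1/z)=0$, we obtain

$$r=wR(z),\qquad hs(0)=wB_+(z),\qquad hs(1)=wB_-(z),\tag{5.1.2}$$

where

$$R=-\frac{\kappa(1,z)}{\kappa(1,0)},\qquad B_+=z[k^2R+\kappa(0,z)],\qquad B_-=z[R\,\kappa(z,0)+\kappa(z,z)].$$

Let $\lambda$ be the leading coefficient of the orthonormal Legendre polynomial of degree $k-1$. The leading coefficients of $B_+$ and $B_-$ are $\pm\lambda(k-1)\sqrt{2k-1}$ and $\lambda^2(1-k)/k$. Thus $R$, $B_+$, and $B_-$ have degrees $k-1$, $k$, and $2k-1$.

Also, $R$ and $B_+$ are coprime. Indeed, $R(0)=-1$, and by the Christoffel–Darboux formula a common zero of $\kappa(0,z)$ and $\kappa(1,z)$ would be a common zero of two consecutive Legendre polynomials. Hence

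$$U:=R/B_+\qquad\text{and}\qquad V:=1/B_-$$

have degrees $k$ and $2k-1$. They replace the earlier $U$ and $V$, since $r=hs(0)U$ and $w=hs(1)V$.

Put $\alpha_j=s(\xi_j)$, and let $z_j$ be the parameter of the cell $[\xi_j,\xi_{j+1}]$. Then $\alpha_{j+1}/\alpha_j=(B_-/B_+)^{\pm1}(z_j)$. The outer cells give

$$p_1=\frac{h_0\alpha_1}{2k-1},\qquad r_{2m+1}=\frac{h_{2m+1}\alpha_{2m+1}}{2k-1}.$$

Thus all the $d_j=p_j+r_j$ are rational functions of $\alpha_1,z_1,\dots,z_{2m}$.

**Lemma 5.2.** *For suitable positive rational $h_0,\dots,h_{2m+1}$, the extension*

$$\mathbb Q(\alpha_1,z_1,\dots,z_{2m})\ \big/\ \mathbb Q(d_1,\dots,d_{2m+1})$$

*has finite degree $N\ge(2k^2-k)^m$ and Galois group $S_N$.*

*Proof.* It suffices to work over $\mathbb C$. Let $L_j=\mathbb C(\alpha_1,z_1,\dots,z_{j-1})$, and define $E_j$ as before. Then $d_j$ is transcendental over $L_j$, and $[L_{j+1}:L_j(d_j)]$ is $k$ for odd $j$ and $2k-1$ for even $j$.

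Starting from $h_0=1$ and $\alpha_1=1/\varepsilon$, we construct embeddings $L_j\to E_j((\varepsilon))$ under which $\alpha_j$ has a simple pole and $p_j/\alpha_j$ has a nonzero complex value $\rho$. Suppose that finitely many such embeddings are given. Choose $h_j$ so that, for each of their values $\rho$, the roots of

$$h_jU(z)=-\rho\quad(j\text{ odd}),\qquad h_jV(z)=-\rho\quad(j\text{ even})$$

are simple and are not zeros of $RB_+B_-$. This excludes only finitely many $h_j$. By Hensel's lemma, each embedding then extends in $k$ or $2k-1$ ways.

Put $l=2m+1$. It follows that $E_l$ is algebraically closed in $L_l$. It also follows that $\alpha_l$ has at least $(2k^2-k)^m$ poles, which are distinguished by the values of the $z_j$.

Since $s(1/z)=0$, formula (5.1.1) gives

$$\partial\Big(\frac h2\int_0^{1/z}s^2\,dt\Big)=r\,\partial s(0)+w\,\partial s(1)$$

for every derivation $\partial$ of $L_l$. Summing over the cells yields (4.2.1). By Lemma 4.2, all the $\alpha_j$ lie in $L'=E_l(\alpha_l,p_l)$.

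Suppose $j<l$ and $p_j\in L'$, as is true for $j=1$. Then $L'$ contains $(B_-/B_+)(z_j)$ together with $U(z_j)$ or $V(z_j)$. Either pair generates $\mathbb C(z_j)$. For $V$, this is because the degrees of $B_+$ and $B_-$ are coprime. For $U$, it is because $\infty$ is the only zero of $U$ at which $B_-/B_+$ has a pole, and this zero is simple. Hence $z_j$ and $p_{j+1}$ lie in $L'$. By induction, $L'=L_l$.

Finally, $d_l=p_l+h_l\alpha_l/(2k-1)$. For all but finitely many $h_l$, this function has all the poles found above and Lemma 4.1 applies. ∎

*Proof of Theorem 5.1.* Choose the breakpoints by Lemma 5.2, and list the multiple knots as $t_1^0\le\dots\le t_{n+k}^0$. For $\delta>0$, the knots $t_i=t_i^0+i\delta$ are simple.

Write $s=\sum\beta_iM_i$ for a spline on these knots. For $j=1,\dots,2m$, let $s_j$ be its polynomial piece on the knot interval that tends to $(\xi_j,\xi_{j+1})$. For $\tau_j$ in that interval, put

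$$T=(t_1,\tau_1)\cup(\tau_2,\tau_3)\cup\dots\cup(\tau_{2m},t_{n+k}).$$

With $d$ now denoting the full data vector, consider the system

$$s_j(\tau_j)=0\quad(j=1,\dots,2m),\qquad\int_TsM_i=d_i\quad(i=1,\dots,n).\tag{5.1.3}$$

The left sides are linear in $\beta$ and polynomial in $\tau$, with coefficients in $\mathbb Q(\delta)$. As $\delta\to0$, the B-splines converge uniformly to those with multiple knots. Hence the coefficients are regular at $\delta=0$, where they give the corresponding system for the multiple knots.

Let $W$ be the variety of triples $(\delta,\tau,\beta)$ for which the coefficients are regular and the linear forms $\beta\mapsto s_j(\tau_j)$ are independent and vanish. At $\delta=0$, these forms are independent whenever no $\tau_j$ is a breakpoint, as one sees by restricting them to splines that are linear on the inner cells. Now $W$ is a vector bundle over an open subset of $(\delta,\tau)$-space. It is therefore smooth and irreducible, of dimension $n+1$. Equations (5.1.3) define a map $\pi:W\to\mathbb A^{n+1}$ with values $(\delta,d)$.

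Consider the point of $W$ at which $\delta=0$, the spline is linear on the inner cells with values $1,-1,\dots,1$ at $\xi_1,\dots,\xi_{2m+1}$, and the $\tau_j$ are the midpoints. Near it, $(\delta,\beta)$ are local coordinates. The matrix $\partial d/\partial\beta$ is the Gram matrix over $T$, which is positive definite since $T$ meets every cell in an interval. Thus $\pi$ is locally invertible there.

At nearby real points with $\delta>0$ we have $\{s>0\}=T$. By Theorem 2.1, there is consequently a nonempty open set $O$ of real pairs $(\delta,d)$, with $\delta$ and $d$ positive, for which the fiber of $\pi$ contains a point whose $\beta$ is the vector of multipliers. Let $\mathcal G$ be the Galois group of the finite extension $\mathbb Q(W)/\mathbb Q(\delta,d)$.

*Claim. $S_N$ is a section of $\mathcal G$.*

Let $Z\subset\mathbb A^{n+1}$ be the subspace on which $\delta$ and the data of the single-cell B-splines vanish. Consider the open part of $\pi^{-1}(Z)$ on which no $\tau_j$ is a breakpoint and all $B_\pm(z_j)\ne0$. By (5.1.2), it is parametrized by $\alpha_1,z_1,\dots,z_{2m}$. By Lemma 5.2, its function field $L$ is a finite extension of $\mathbb Q(Z)$ with group $S_N$. In particular, $\pi$ is quasi-finite at its generic point.

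By Zariski's main theorem, the quasi-finite locus of the normal variety $W$ is an open subset of the normalization of $\mathbb A^{n+1}$ in $\mathbb Q(W)$. Thus $L$ is the residue field of a prime of this normalization lying over $Z$. Extend this prime to the Galois closure. Its residue field is normal over $\mathbb Q(Z)$ and contains $L$. Its decomposition group, a subgroup of $\mathcal G$, maps onto the Galois group of this residue field, and hence onto $S_N$. This proves the claim.

By Hilbert's irreducibility theorem, there is a rational pair $(\delta,d)\in O$ for which the number field $\mathbb Q(\beta,\tau)$ has Galois group $\mathcal G$. Each $\tau_j$ has degree at most $k-1<N$ over $\mathbb Q(\beta)$. If the multipliers $\beta$ were $(N-1)$-solvable, then $(\beta,\tau)$ would be too. This contradicts Lemma 2.4. ∎
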